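# Zeros of high order moments in the Weibull domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high order moments estimator of an endpoint is built from logarithms of empirical moments. We let the order be complex and ask where these moments vanish. Throughout, the real part of the order tends to infinity slowly enough for the effective sample size to diverge. For a continuous distribution with a finite endpoint, the zeros far from the real axis have a nontrivial limit under dilation if and only if the distribution is in the Weibull max-domain of attraction. The limit is the zero set of a hyperbolic Gaussian analytic function. If moreover the tail is smoothly varying and the real part grows faster than $\ln n$, we obtain the local limit at every height, and a counting formula valid from the first zero onwards. Under the same conditions, the height of the first zero has Gumbel fluctuations.

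**AMS Subject Classifications:** 60G70, 60G55, 30C15, 62G32.

**Keywords:** High order moments, Weibull domain of attraction, Gaussian analytic function, random zeros, Poisson approximation.

## 1 Introduction

Consider a sample $X_1,\dots,X_n$ from a distribution function $F$ with finite right endpoint $\theta$, and put
$$\mu_z=\mathbb E\,e^{zX_1},\qquad \widehat\mu_z=\frac1n\sum_{j=1}^n e^{zX_j}.$$
Girard *et al.* (2012) estimate $\theta$ by $\widehat\theta_n(p_n)$, where $p_n\to\infty$, $a>0$ and
$$\widehat\theta_n(p)=\frac1a\ln\frac{\widehat\mu_p\ \widehat\mu_{(a+1)(p+1)}}{\widehat\mu_{p+1}\ \widehat\mu_{(a+1)p}}.\tag{1}$$
Both $\mu_z$ and $\widehat\mu_z$ are analytic on $\mathbb H=\{\Re z>0\}$. The estimator is thus an analytic function of its tuning parameter, whose singularities come from the zeros of $\widehat\mu_z$. Where are these zeros, and what do they reveal about $F$?

We first show that, among continuous distributions, their pattern characterizes the Weibull max-domain of attraction and its index $\alpha$. Their location is governed by
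$$\rho_n(z)=\frac{n\,|\mu_z|^2}{\mu_{2\Re z}},$$
whose reciprocal, for real $z$, is the variance bound behind the consistency proof of Girard *et al.* (2012). Under the smoothness and growth conditions of Theorem 3, the number of zeros with $\Re z>p_n$ and $0<\Im z<y$ is described by
$$\Lambda_n(y)=\frac{\alpha}{4\pi p_n}\int_0^y e^{-\rho_n(p_n+is)}\,ds.\tag{2}$$
It is asymptotically Poisson when (2) converges, and equivalent to (2) when (2) diverges. There is no restriction on the height $y$.

The closest work we know of concerns the random energy model, where the $X_j$ are Gaussian. Its zeros were described by Derrida (1991) and analysed rigorously by Kabluchko and Klimovsky (2014), who found the planar Gaussian analytic function as a local limit. Hyperbolic Gaussian analytic functions arise from transforms of white noise (Bardenet and Hardy, 2021) and from Dirichlet series with centered random coefficients (Buraczewski *et al.*, 2023). Here all coefficients are positive, and zeros appear only when the noise overtakes the mean. Heathcote and Hüsler (1990) studied a related first-zero problem, for the real part of the empirical characteristic function. To our knowledge, the characterization and the counting formula are new.

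The results are stated and proved in Section 2, and made explicit on examples in Section 3. The Appendix contains the auxiliary lemmas.

## 2 Main results

Let $Y_j=\theta-X_j$, $m(z)=\mathbb E\,e^{-zY_1}$ and $S(z)=\sum_{j}e^{-zY_j}$, so that $\mu_z=e^{\theta z}m(z)$ and $\widehat\mu_z=e^{\theta z}S(z)/n$. Write $\mathcal Z_n$ for the zeros of $S$ in $\mathbb H$, counted with multiplicity. Point processes converge in distribution for the vague topology on $\mathbb H$. The letters $c,C$ denote positive constants independent of $n$. Our first assumptions are

$(A_1)$ $1-F(\theta-x)=x^\alpha L(1/x)$ for $x>0$, with $\alpha>0$ and $L$ slowly varying at infinity.

$(B)$ $p_n\to\infty$ and $k_n:=n\,m(2p_n)\to\infty$.

Condition $(B)$ is the consistency condition of Girard *et al.* (2012) with $a=1$, and $k_n$ is the effective sample size. We often write $p,k$ for $p_n,k_n$. Condition $(A_1)$ defines the Weibull domain. By Karamata's Tauberian theorem (Bingham *et al.*, 1987, Section 1.7), it is equivalent to
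$$m(x)\sim\Gamma(\alpha+1)\,x^{-\alpha}L(x),\qquad x\to\infty.\tag{3}$$

Let $g_\alpha$ be the centered complex Gaussian analytic function on $\mathbb H$ with
$$\mathbb E\,g_\alpha(w)\overline{g_\alpha(w')}=\Big(\frac{2}{w+\overline{w'}}\Big)^{\alpha},\qquad \mathbb E\,g_\alpha(w)g_\alpha(w')=0.\tag{4}$$
Up to a conformal map and a zero-free factor, it is the hyperbolic Gaussian analytic function of parameter $\alpha$ (Hough *et al.*, 2009). Its zeros have intensity $\alpha/(4\pi(\Re w)^2)$. For $\alpha=1$ they form the determinantal process with kernel $\pi^{-1}(w+\overline{w'})^{-2}$ (Peres and Virág, 2005).

We begin far from the real axis. If $F$ is continuous, the $X_j$ are almost surely linearly independent over $\mathbb Q$. Fix $n$, and draw $y$ uniformly from an interval whose length tends to infinity. By the Kronecker–Weyl theorem, $\mathcal Z_n-iy$ converges to the zero set $\mathcal Z_n^*$ of $\sum_j\omega_je^{-zY_j}$. Here the $\omega_j$ are uniform on the unit circle, and independent of each other and of the sample.

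**Theorem 1.** *Let $F$ be continuous with a finite right endpoint. The following are equivalent:*

*(i) $(A_1)$ holds for some $\alpha>0$.*

*(ii) There is a point process $\mathcal Z$ on $\mathbb H$, not almost surely empty, such that $\mathcal Z_n^*/p_n\to\mathcal Z$ for every sequence satisfying $(B)$.*

*In that case $\mathcal Z$ is distributed as the zero set of $g_\alpha$.*

**Proof.** We use two standard facts. Random analytic functions with locally uniformly bounded second moments are tight, by Montel's theorem. Their convergence to a limit which is almost surely not identically zero implies the convergence of their zeros, by Hurwitz's theorem.

Assume (i). The function $k^{-1/2}\sum_j\omega_je^{-pwY_j}$ is rotation invariant in law, has summands bounded by $k^{-1/2}$, and has covariance $m(p(w+\overline{w'}))/m(2p)$. By (3) and Vitali's theorem, this covariance converges to (4). Lindeberg's theorem gives convergence to $g_\alpha$, hence (ii).

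Assume (ii). For fixed $p$, the central limit theorem shows that $\mathcal Z_n^*/p$ converges to the zero set $\mathcal Z^{(p)}$ of a Gaussian analytic function $G_p$ with covariance $m(p(w+\overline{w'}))$. Applying (ii) to sequences which are constant on sufficiently long blocks, we get $\mathcal Z^{(p)}\to\mathcal Z$ as $p\to\infty$.

We now recover the covariance from the zeros, as in Sodin (2000). For $\varphi\in C_c^\infty(\mathbb H)$,
$$\sum_{w\in\mathcal Z^{(p)}}\varphi(w)=\frac1{2\pi}\int\Delta\varphi\,\ln|G_p|.$$
The law of $\ln|G_p(w)|-\frac12\ln m(2p\Re w)$ depends neither on $p$ nor on $w$, and has finite variance. So the variance of this sum is at most $C\|\Delta\varphi\|_1^2$, and its convergence in distribution implies the convergence of its mean. With $\psi=-m'/m$, the intensities
$$-\pi^{-1}p^2\,\psi'(2px)\,dx\,dy$$
therefore converge vaguely to the intensity of $\mathcal Z$.

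The latter is nonzero and invariant under vertical translations. It is also invariant under dilations, because $\mathcal Z^{(rp)}$ has the law of $\mathcal Z^{(p)}/r$. It thus equals $\alpha\,dx\,dy/(4\pi x^2)$ for some $\alpha\in(0,\infty)$. Evaluating on $[1/2,1]\times[0,1]$ yields
$$p\,(\psi(p)-\psi(2p))\to\alpha/2.$$
Since $\psi(\infty)=0$, summing over $p,2p,4p,\dots$ gives $p\,\psi(p)\to\alpha$. Hence $m$ is regularly varying with index $-\alpha$, and (i) follows from the Tauberian theorem. ∎

To work at a prescribed height, we need to know $m$ in nearly vertical directions. We assume smooth variation (Bingham *et al.*, 1987, Section 1.8), which constrains $F$ only near $\theta$:

$(S)$ $L$ is infinitely differentiable near infinity, and $x^jL^{(j)}(x)/L(x)\to0$ as $x\to\infty$ for all $j\ge1$.

**Theorem 2.** *Assume $(A_1)$, $(S)$, $(B)$ and $p_n/\ln n\to\infty$. Let $y_n\ge0$ satisfy $\rho_n(p_n+iy_n)\to v^2$, with $v\in[0,\infty]$. Then $(\mathcal Z_n-iy_n)/p_n$ converges to the zero set of $v+g_\alpha$ if $v<\infty$, and to the empty process if $v=\infty$.*

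**Proof.** Write
$$f(w)=k^{-1/2}S(pw)=M(w)+\zeta(w),\qquad M(w)=k^{-1/2}\,n\,m(pw),$$
so that $\rho_n(p+ips)=|M(1+is)|^2$. By Lemma 1, for all fixed $b,q>0$ and uniformly in $\Re w\ge b$,
$$M(w)=\sqrt k\,\Big(\frac w2\Big)^{-\alpha}\frac{L(p|w|)}{L(p)}\,(1+\mathrm o(1))+\mathrm O(n^{-q}).\tag{5}$$
In particular, Potter's bounds give $|M(w)|\le C\sqrt k\,|w|^{-\alpha/2}+\mathrm o(1)$. Moreover $\overline{\zeta(w)}=\zeta(\overline w)$, and
$$\mathbb E\,\zeta(w)\zeta(w')=k^{-1/2}M(w+w')-n^{-1}M(w)M(w').\tag{6}$$
For $\Re w,\Re w'\ge b$, the last term has modulus at most $m(pb)^2/m(2p)\to0$. The summands of $\zeta$ are bounded by $2k^{-1/2}$. So, whenever $s$, $s'$ and $|s-s'|$ tend to infinity with $n$, Lindeberg's theorem gives
$$\big(\zeta(\cdot+is),\ \zeta(\cdot+is')\big)\xrightarrow{d}(g_\alpha,\widetilde g_\alpha),\tag{7}$$
where $\widetilde g_\alpha$ is an independent copy of $g_\alpha$. The covariance kernels converge locally uniformly, together with their derivatives.

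Take $s=y_n/p$. If $v<\infty$, then $s\to\infty$, and (5) gives $M(w+is)=M(1+is)+\mathrm o(1)$ locally uniformly. The result follows from (7) and the rotation invariance of $g_\alpha$. If $v=\infty$, then $|M(\cdot+is)|\to\infty$ locally uniformly, whereas $\zeta(\cdot+is)$ is tight. ∎

Theorem 2 does not locate the first zero. That zero occurs where $\rho_n$ is still large, through a rare fluctuation in one of many windows. Our main result covers this regime and all those above it. Let $N_n(y)$ be the number of zeros of $\widehat\mu_z$ with $\Re z>p_n$ and $0<\Im z<y$.

**Theorem 3.** *Assume $(A_1)$, $(S)$, $(B)$ and $p_n/\ln n\to\infty$. Let $(y_n)$ be any positive sequence.*

*(i) If $\Lambda_n(y_n)\to\lambda<\infty$, then $N_n(y_n)$ converges in distribution to a Poisson variable with mean $\lambda$.*

*(ii) If $\Lambda_n(y_n)\to\infty$, then $N_n(y_n)/\Lambda_n(y_n)\xrightarrow{\mathbb P}1$.*

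The proof counts the windings of a signal plus noise about the origin, as in Rice's (1963) theory of clicks. Approximating rare events on a fine grid and computing factorial moments is also the approach of Cook and Nguyen (2021) to the minimum modulus of random polynomials.

**Proof.** Put $t=y_n/p$, $\rho(s)=|M(1+is)|^2$, $N=N_n(y_n)$ and
$$\Lambda=\Lambda_n(y_n)=\frac{\alpha}{4\pi}\int_0^te^{-\rho(s)}\,ds.$$
Then $N$ counts the finitely many zeros of $f$ in $\{\Re w>1,\ 0<\Im w<t\}$. Only countably many horizontal or vertical lines carry a zero with positive probability. After increasing $p_n$ and decreasing $y_n$ by sufficiently small amounts, we may assume that almost surely no zero lies on the boundary. The case $\lambda=0$ follows from the others by monotonicity, so we take $\Lambda$ bounded away from $0$.

By Lemma 1, uniformly for $\Re w\ge1$ and $|w|$ bounded by a fixed power of $k$, we have $M(w)\neq0$ and $wM'(w)/M(w)\to-\alpha$. With (5) and Potter's bounds, this gives, uniformly for $0\le s\le k^{1/\alpha}$,
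$$\rho(s)=k^{1+\mathrm o(1)}(1+s)^{-2\alpha},\qquad \frac{s\rho'(s)}{\rho(s)}=-\frac{2\alpha s^2}{1+s^2}+\mathrm o(1).\tag{8}$$
Beyond that range, $\rho\to0$ uniformly. Since $\Lambda\ge c$, it follows that $t\ge k^{1/(2\alpha)-\mathrm o(1)}$. Passing to subsequences, we assume that $\rho(t)$ is bounded (Step 1) or tends to infinity (Steps 2 to 5).

Finally, write $g=g_\alpha(1+is)$, and let $\dot g$ be its derivative in $s$. By (4), at each $s$,
$$\mathbb E|g|^2=1,\qquad \dot g+\tfrac{i\alpha}2g\ \text{ is independent of } g,\qquad \mathbb E\big|\dot g+\tfrac{i\alpha}2g\big|^2=\tfrac\alpha4.\tag{9}$$

*Step 1: the case where $\rho(t)$ is bounded.* By (5), $\rho$ is bounded on $[t/2,t]$, so $\Lambda\ge ct$. Let $V_j$ be the change of $\arg f(1+is)$ over $I_j=[j/4,(j+1)/4]$. With $\mathcal E$ the event of Lemma 3, set
$$U_j=V_j\mathbf 1_{\mathcal E}+\frac\alpha2\int_{I_j}e^{-\rho(s)}\,ds.$$
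All moments of $U_j$ are uniformly bounded, by Lemma 3(i).

Let $j\to\infty$ with $n$, along a subsequence where $\rho(j/4)\to v^2$. If $v=\infty$, then $f(\cdot+ij/4)/M(1+ij/4)\to1$ locally uniformly in probability, and $U_j\to0$ in probability. If $v<\infty$, then $V_j$ converges in law to the change of $\arg(v+g)$ over $[0,1/4]$. Indeed, the smooth planar curve $v+g$ has bounded marginal densities, so it almost surely avoids $0$. By (9), and by averaging over the phase of $g$,
$$\mathbb E\,\Im\frac{\dot g}{v+g}=-\frac\alpha2\,\mathbb E\,\Re\frac{g}{v+g}=-\frac\alpha2\,\mathbb P(|g|>v)=-\frac\alpha2e^{-v^2}.$$
Every limit of $U_j$ is therefore centered. By (7), $\mathbb E\,U_jU_l\to0$ uniformly over $j,l,|j-l|\ge\sqrt t$. Hence $\mathbb E(\sum_{j<4t}U_j)^2=\mathrm o(t^2)$. Lemma 3 now gives $N=\Lambda+\mathrm o_{\mathbb P}(t)$, which settles this case.

*Step 2: reduction to crossings.* From now on, $u^2:=\rho(t)\to\infty$. By (8), $t=k^{1/(2\alpha)+\mathrm o(1)}$ and
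$$\rho(s)\ge u^2(t/s)^\alpha,\qquad 2\le s\le t.\tag{10}$$
As $\Lambda\ge c$, this forces $u^2=\mathrm O(\ln k)$. Also $\rho(t-tx/u^2)-u^2\to2\alpha x$ for fixed $x$. Dominated convergence yields
$$\Lambda\sim\frac{\alpha}{4\pi}\int_{t/2}^t\frac{u}{\sqrt{\rho(s)}}\,e^{-\rho(s)}\,ds\sim\frac{t\,e^{-u^2}}{8\pi u^2}.\tag{11}$$

Let $x_0=t^{3/2}$, so that $n\,m(px_0)=k^{1/4+\mathrm o(1)}$. With probability tending to one, some $pY_j\le1/x_0$ and $S(p)\le k^2$. On this event, split the sum $S$ according to whether $pY_j\le1/t$. For all $x=\Re w\ge x_0$ and $|\Im w|\le t$, we get
$$\Re S(pw)\ge\tfrac12e^{-x/x_0}-k^2e^{-(x-1)/t}>0.$$
It thus suffices to count the zeros of $R=f/M$ in the rectangle $[1,x_0]\times[0,t]$.

For $w_0=x+is$ in this rectangle, $|M|$ is comparable to $|M(w_0)|$ on $[x,2x]\times[s-x,s+x]$. By Lemma 2, $|R-1|<1$ on that box except with probability $C\exp(-c\rho_n(pw_0))$. We apply this at the following points:

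- $w_0=2^l+it$ with $1\le2^l\le t$, where $\rho_n(pw_0)\ge cu^22^{l\alpha/2}$;
- $w_0=2^l+it$ with $t<2^l\le x_0$, and $w_0=x_0$, where $\rho_n(pw_0)\ge k^{1/5}$;
- $w_0=1+il$ with $0\le l\le2\sqrt t$, where again $\rho_n(pw_0)\ge k^{1/5}$.

So, with probability tending to one, $|R-1|<1$ on the top side, on the right side, and on the left side up to height $2\sqrt t$. On the bottom side $R>0$. The argument principle gives
$$N=\nu(t),\qquad\nu(s):=\frac{\operatorname{Arg}R(1+is)-\arg R(1+is)}{2\pi},$$
where $\operatorname{Arg}\in(-\pi,\pi]$, and $\arg$ is the continuous branch which vanishes at $s=0$.

Write $R(1+is)=1+\eta(s)/\sqrt{\rho(s)}$, with $\eta(s)=(\zeta|M|/M)(1+is)$. The integer $\nu$ can change only at a *crossing*, that is, a point where $\Im\eta=0$ and $\Re\eta\le-\sqrt\rho$. It increases by one at a crossing where $\Im\eta'>0$.

*Step 3: discretization.* Fix $\varepsilon\in(0,1/2)$, and let $\delta>0$ be small, depending on $\varepsilon$. Put $h=t/(2\lceil tu^4\rceil)$ and $s_j=jh$, and consider the cells $(s_j,s_{j+1}]$ with $\sqrt t\le s_j<t$. Call a cell *good* if, throughout $[s_j,s_j+1]$,
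$$|\eta'|\le2Ku\qquad\text{and}\qquad-\Re\eta+\delta\big|\Im\eta'+\tfrac\alpha2\Re\eta\big|\le(1+\alpha\delta^2)u.\tag{12}$$
We claim that, for a sufficiently large constant $K\ge1$,
$$\mathbb P(\text{a given cell is not good})\le e^{-(1+c)u^2}.\tag{13}$$

Indeed, by Lemma 2 and Cauchy's estimates, $\zeta,\zeta',\zeta''$ are bounded by $Ku$ on the corresponding segment, except with probability $e^{-2u^2}$. The factor $|M|/M$ has derivative $\mathrm O(t^{-1/2})$ there. So the first inequality in (12) holds, and $\eta,\eta'$ vary by $\mathrm o(1)$ on each cell of the segment.

Next, by (9) and the convergence of covariances, the variables $-\Re\eta\pm\delta(\Im\eta'+\frac\alpha2\Re\eta)$ have variance $\frac12(1+\alpha\delta^2/4)+\mathrm o(1)$. Their summands are $\mathrm O(k^{-1/2})$. By Bernstein's inequality, each exceeds $(1+\alpha\delta^2/2)u$ with probability at most $\exp(-(1+\alpha\delta^2/2)u^2)$. A union bound over $\mathrm O(u^4)$ grid points proves (13).

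Choose $\delta$ so small that $1+\alpha\delta^2<2^{\alpha/2}$ and that (12) entails
$$\Re\eta\le-(1-\delta^2)u\quad\Longrightarrow\quad(1-\varepsilon)\frac{\alpha u}2\le\Im\eta'\le(1+\varepsilon)\frac{\alpha u}2.\tag{14}$$
By (10) and (12), good cells below $t/2$ contain no crossing. For $t/2\le s_j<t$, put $u_j=\sqrt{\rho(s_j)}\in[u,Cu]$ and
$$B_j^\pm=\Big\{\Re\eta(s_j)\le-u_j\pm u^{-2},\quad-(1\pm\varepsilon)\frac{\alpha uh}2\le\Im\eta(s_j)<0\Big\},\qquad N^\pm=\sum_j\mathbf 1_{B_j^\pm}.$$
On a good cell, $\Re\eta$ and $\sqrt\rho$ vary by $\mathrm O(u^{-3})$. By (14), such a cell contains at most one crossing, at which $\nu$ increases. A crossing implies $B_j^+$, and $B_j^-$ implies a crossing.

On any other cell, the increment of $\nu$ is bounded in modulus by a constant plus the modulus of the change of $\arg f$. By (13), Lemma 3(i) and Hölder's inequality, the sum of these bounds has expectation on $\mathcal E$ at most $Ctu^4e^{-(1+c/2)u^2}$. This is $\mathrm o(\Lambda)$ by (11). Therefore
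$$N^--\mathrm o_{\mathbb P}(\Lambda)\le N\le N^++\mathrm o_{\mathbb P}(\Lambda).\tag{15}$$

*Step 4: distant cells.* Under the density $\pi^{-1}e^{-|z|^2}$, the region defining $B_j^\pm$ has probability
$$\pi_j^\pm\sim(1\pm\varepsilon)\,\frac{\alpha h}{4\pi}\,\frac u{u_j}\,e^{-u_j^2}$$
uniformly in $j$. By (11), $\sum_j\pi_j^\pm\sim(1\pm\varepsilon)\Lambda$.

Call $j,l$ *distant* if $|s_j-s_l|\ge u^{6/\alpha}$. Fix $r$, and let $j_1,\dots,j_r$ be pairwise distant. By (5), (6) and $M(2)=\sqrt k$, the vector $(\eta(s_{j_1}),\dots,\eta(s_{j_r}))\in\mathbb R^{2r}$ has covariance matrix $\frac12I+\mathrm O(u^{-3})$. The corresponding Gaussian density is $(1+\mathrm o(1))\pi^{-r}e^{-|z|^2}$ on $|z|\le u^{5/4}$, and has mass at most $\exp(-cu^{5/2})$ elsewhere.

Now apply Lemma 4 with $\tau=2\sqrt{r/k}$ and $\beta=k^{-1/4}$. Enlarging or shrinking the regions by $\beta$ changes each $\pi_j^\pm$ by a factor $1+\mathrm o(1)$. The additive errors are negligible, since $\pi_j^\pm\ge e^{-Cu^2}$ and $u^2=\mathrm O(\ln k)$. Hence, uniformly,
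$$\mathbb P\big(B_{j_1}^\pm\cap\dots\cap B_{j_r}^\pm\big)\sim\pi_{j_1}^\pm\cdots\pi_{j_r}^\pm.$$

Let $Q_r$ be the number of ordered $r$-tuples of pairwise distant indices whose events $B_j^-$ all occur. The indices not distant from a given one have total weight $\sum\pi_j^-\le u^Ce^{-u^2}\to0$. We conclude that
$$\mathbb E\,N^\pm\sim(1\pm\varepsilon)\Lambda,\qquad\mathbb E\,Q_r\sim((1-\varepsilon)\Lambda)^r.\tag{16}$$

*Step 5: close cells, and conclusion.* Let $j<l$. Suppose first that $s_l-s_j\le\delta^2/(2K)$, that cell $j$ is good and that $B_j^-$ occurs. Then (14) applies throughout $[s_j,s_l]$, so $\Im\eta(s_l)\ge0$ and $B_l^-$ fails.

Suppose next that $s_l-s_j>\delta^2/(2K)$. By (5) and (6), $\Re\eta(s_j)+\Re\eta(s_l)$ has variance at most $2-c$. It is at most $-2u$ on $B_j^-\cap B_l^-$.

Using (13) in the first case and Bernstein's inequality in the second, we obtain $\mathbb P(B_j^-\cap B_l^-)\le e^{-(1+c)u^2}$. Let $W$ be the number of pairs $j<l$ which are not distant and whose events both occur. Then
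$$\mathbb E\,W\le t\,u^Ce^{-(1+c)u^2}\le\Lambda e^{-cu^2/2}.\tag{17}$$

If $\Lambda\to\infty$, the identity $N^-(N^--1)=Q_2+2W$, with (16) and (17), shows that $N^-/\Lambda\to1-\varepsilon$ in $L^2$.

If $\Lambda\to\lambda<\infty$, let $D$ be the largest size of a pairwise distant family of indices whose events occur. Its factorial moments are at most $\mathbb E\,Q_r$, hence bounded, and $N^-\le u^CD$. The Cauchy–Schwarz inequality and (17) give $\mathbb E[(N^-)^r\mathbf 1_{W>0}]\to0$. On $\{W=0\}$ we have $Q_r=N^-(N^--1)\cdots(N^--r+1)$. By (16) and the method of factorial moments, $N^-$ is asymptotically Poisson with mean $(1-\varepsilon)\lambda$.

In both cases $N^+\ge N^-$ and $\mathbb E(N^+-N^-)\sim2\varepsilon\Lambda$. Letting $\varepsilon\to0$ in (15) completes the proof. ∎

We now return to the estimator. Let $H_n(p)$ be the smallest value of $|\Im z|$ over the zeros of $\widehat\mu_z$ with $\Re z>p$. Define $y_n^*$ by $\Lambda_n(y_n^*)=1$.

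**Corollary 1.** *Under the assumptions of Theorem 3:*

*(i) $\rho_n(p_n+iy_n^*)\sim(\ln k_n)/(2\alpha)$ and, for all real $x$,*
$$\mathbb P\Big(\ln k_n\,\Big(\frac{H_n(p_n)}{y_n^*}-1\Big)\ge x\Big)\to\exp(-e^x).$$

*(ii) With probability tending to one, the largest $H$ such that (1) extends analytically to $\{\Re z>p_n,\ |\Im z|<H\}$ is $H_n((a+1)p_n)/(a+1)$.*

**Proof.** Take $t=y_n^*/p$. Since $\Lambda=1$, the case of Step 1 is excluded, and (11) gives $\rho(t)\sim\ln t\sim(\ln k)/(2\alpha)$. By (8), multiplying $t$ by $1+x/\ln k$ changes $\rho(t)$ by $-x+\mathrm o(1)$. By the computation leading to (11), the new value of $\Lambda$ tends to $e^x$. Theorem 3(i) gives (i).

For (ii), put $H'=H_n((a+1)p)/(a+1)$ and fix $\sigma\in((a+1)^{-1/2},1)$. By Lemma 1,
$$\frac{\rho_n((a+1)(p+i\sigma y_n^*))}{\rho_n(p+iy_n^*)}\to((a+1)\sigma^2)^{-\alpha}<1.$$
By (11), the quantity (2) for the order $(a+1)p$ and the height $(a+1)\sigma y_n^*$ therefore diverges. Theorem 3 and part (i) give $H'<\sigma y_n^*<H_n(p)$ with probability tending to one.

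On this event, none of the four moments in (1) vanishes in the half-strip of half-width $H'$. The rightmost zero of $z\mapsto\widehat\mu_{(a+1)z}$ at height $H'$ is not a zero of the numerator in (1). It is thus a pole of $\exp(a\widehat\theta_n)$. ∎

## 3 Illustration

Condition $(S)$ holds for Beta and reversed Gamma distributions. It also holds for both simulation models of Girard *et al.* (2012), in which
$$L(x)=(1+x^{-\tau_1})^{-\tau_2}\qquad\text{and}\qquad L(x)=(1+1/x)^{-\alpha}\,(1+\alpha\ln(1+x)).$$

Suppose that the assumptions of Theorem 3 hold and that $L\to\ell\in(0,\infty)$, as in the first model. By Lemma 1, the leading term of $\rho_n(z)$ is
$$\ell\,\Gamma(\alpha+1)\,n\,\big(2\Re z/|z|^2\big)^\alpha.$$
Its level curves are circles tangent to the imaginary axis at the origin. Put $b_n=\sqrt{2p_n}\,(\ell\,\Gamma(\alpha+1)\,n)^{1/(2\alpha)}$. There are three ranges of heights, in which the following equivalences hold in probability.

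1. The first zero appears at height $H_n(p_n)\sim b_n\,(2\alpha/\ln k_n)^{1/(2\alpha)}$.

2. At heights of order $b_n$, the density of zeros builds up along a Fréchet distribution function: for $x>0$,
$$N_n(xb_n)\sim\frac{\alpha b_n}{4\pi p_n}\int_0^x\exp(-s^{-2\alpha})\,ds.$$

3. If $y_n/b_n\to\infty$, then $N_n(y_n)\sim\alpha y_n/(4\pi p_n)$, and the local pattern is the zero set of $g_\alpha$.

For a uniform sample on $[0,1]$ and $p_n=\sqrt n$, the first zero has height asymptotic to $2\sqrt2\,n^{3/4}/\sqrt{\ln n}$. At heights much larger than $n^{3/4}$, the rescaled zeros converge to the determinantal process of Peres and Virág.

## 4 Appendix: Auxiliary results

The first lemma extends (3) to complex orders.

**Lemma 1.** *Assume $(A_1)$ and $(S)$. There is $d>0$ such that, for $j=0,1$, as $|z|\to\infty$ uniformly in $\Re z\ge1$,*
$$(-1)^jm^{(j)}(z)=\alpha\,\Gamma(\alpha+j)\,z^{-\alpha-j}L(|z|)\,(1+\mathrm o(1))+\mathrm O(e^{-d\Re z}).$$

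**Proof of Lemma 1.** For $d$ small, $G(x)=x^\alpha L(1/x)$ is smooth on $(0,4d)$, and $x^lG^{(l)}(x)/G(x)\to\alpha(\alpha-1)\cdots(\alpha-l+1)$ as $x\to0$. Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,2d]$ and to $0$ beyond $3d$. The part of $\mathbb E\,Y_1^je^{-zY_1}$ weighted by $1-\chi(Y_1)$ is $\mathrm O(e^{-d\Re z})$. With $r=|z|$ and $\omega=z/r$, the other part is
$$r^{-j}G(1/r)\int_0^\infty e^{-\omega s}\phi_r(s)\,ds,\qquad\phi_r(s)=\frac{s^j\chi(s/r)\,G'(s/r)}{r\,G(1/r)}.$$
The function $\phi_r$ and its derivatives converge pointwise to $\phi(s)=\alpha s^{\alpha+j-1}$ and its derivatives. Potter's bounds give $|\phi_r^{(l)}(s)|\le C_l\,s^{j-1-l}(s^{\alpha/2}+s^{2\alpha})$.

Fix an integer $l>2\alpha+2$. After integration by parts, the integral equals
$$\int_0^\infty e^{-\omega s}\chi\phi_r\,ds+\omega^{-l}\int_0^\infty e^{-\omega s}\big((1-\chi)\phi_r\big)^{(l)}\,ds.$$
Both $\chi\phi_r$ and $((1-\chi)\phi_r)^{(l)}$ converge in $L^1$. So this expression converges, uniformly in $\omega$, to the same expression with $\phi$ in place of $\phi_r$. The latter equals $\alpha\Gamma(\alpha+j)\omega^{-\alpha-j}$. ∎

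**Lemma 2.** *Assume $(A_1)$, and let $\mathcal K\subset\mathbb H$ be compact. For $x\ge1$ and $y\in\mathbb R$, put $\xi(w)=(S-nm)(xw+iy)/\sqrt{n\,m(x)}$. With constants independent of $x$ and $y$,*
$$\mathbb E\sup_{\mathcal K}|\xi|^2\le C,\qquad\mathbb P\Big(\sup_{\mathcal K}|\xi|\ge\tau\Big)\le Ce^{-c\tau^2}\quad\text{for }0\le\tau\le\sqrt{n\,m(x)}.$$

**Proof of Lemma 2.** On a compact neighbourhood $\mathcal K'\subset\mathbb H$ of $\mathcal K$, the variable $e^{-(xw+iy)Y_1}$ is bounded by $1$ and has second absolute moment $m(2x\Re w)\le Cm(x)$. Treating real and imaginary parts separately, we get $\mathbb E|\xi(w)|^2\le C$, and $\mathbb E\,e^{\beta|\xi(w)|}\le4e^{C\beta^2}$ for $0\le\beta\le\sqrt{n\,m(x)}$.

The functions $|\xi|^2$ and $e^{\beta|\xi|}$ are subharmonic. Their suprema on $\mathcal K$ are thus at most a constant times their integrals over $\mathcal K'$. This proves the first bound, and the second follows from Markov's inequality with $\beta=c\tau$. ∎

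The next lemma controls changes of argument at any height.

**Lemma 3.** *In the setting of the proof of Theorem 3, let $Y_*=\min_jY_j$ and $\mathcal E=\{pY_*\le1\}$. Then $\mathbb P(\mathcal E)\to1$, and:*

*(i) For every $q\ge1$, the change $V$ of $\arg f(1+is)$ over any given interval of length at most $1/4$ satisfies $\mathbb E[|V|^q\mathbf 1_{\mathcal E}]\le C_q$.*

*(ii) The change of $\arg f(1+is)$ over $[0,t]$ is $-2\pi N+\mathrm o_{\mathbb P}(t)$.*

**Proof of Lemma 3.** We use Backlund's bound (see Titchmarsh, 1986, Section 9.4). Suppose that $\phi$ is analytic on a disc with centre $w_0$, and that $|\phi|\le A|\phi(w_0)|$ there. Then $\arg\phi$ changes by at most $\pi(1+\log_2A)$ along any zero-free segment starting at $w_0$ whose length is at most half the radius. This follows from Jensen's formula, applied to the analytic extension of $\Re(\phi/\phi(w_0))$ from the segment.

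By (3) and $(B)$, $pY_*\to0$ in probability, so $\mathbb P(\mathcal E)\to1$. Let $\widetilde f(w)=e^{pwY_*}S(pw)$ and $b=\min(\alpha/2,1)$. On $(0,1]$, the density of $pY_1$ is at most $C(k/n)s^{\alpha/2-1}$. Any subinterval of length $\epsilon$ therefore has probability at most $C(k/n)\epsilon^b$.

If $Y_*=Y_j$, then $\widetilde f(w)=1+e^{pwY_j}\sum_{l\ne j}e^{-pwY_l}$. For $\Re w\ge1$, taking moduli shows that $|\widetilde f(w)|\le\epsilon\le1/2$ confines $pY_j$ to an interval of length $4\epsilon$ determined by the other observations. Summing over $j$ gives
$$\mathbb P\big(\mathcal E,\ |\widetilde f(w)|\le\epsilon\big)\le Ck\epsilon^b.\tag{18}$$
The same argument bounds by $Ck\epsilon^b$ the probability that $\mathcal E$ occurs and the two smallest $pY_j$ differ by at most $\epsilon$.

(i) Let $\Re w_0=1$. On $\mathcal E$ we have $|\widetilde f(w_0)|\le e\sqrt k\,|f(w_0)|$, so (18) applies. Also, one of $\Re f(w_0)$ and $\Im f(w_0)$ has variance at least $1/4$, and the Berry–Esseen theorem applies to it. For $\epsilon\le1$, the two bounds give
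$$\mathbb P\big(\mathcal E,\ |f(w_0)|\le\epsilon\big)\le C\min\big(k^2\epsilon^b,\ \epsilon+k^{-1/2}\big)\le C\epsilon^{b/8}.$$
On the disc $|w-w_0|\le1/2$, (5) gives $|M|\le C(1+|M(w_0)|)$. Hence $|f|\le C(1+|f(w_0)|+\sup|\zeta|)$ on that disc. Backlund's bound and Lemma 2 now yield (i).

(ii) Take $\epsilon=k^{-2/b}$ and $x_1=k/\epsilon$. Cover $[1,x_1]+it$ by $\mathrm O(\ln k)$ segments of the form $[x,5x/4]+it$. With probability tending to one, the following hold:

- $|\widetilde f|\le\widetilde f(1/2)\le k^2$ on $\Re w\ge1/2$, by Markov's inequality;
- $|\widetilde f|\ge\epsilon$ at the left end of each segment, by (18);
- the two smallest $pY_j$ differ by more than $\epsilon$.

The first and third properties give $|\widetilde f-1|\le Ck^2e^{-k}<1$ on $\Re w\ge x_1$. By the first two and Backlund's bound, $\arg\widetilde f$ changes by $\mathrm O(\ln^2k)$ along $[1,x_1]+it$. Since $\widetilde f>0$ on the real axis, the argument principle shows that $\arg\widetilde f(1+is)$ changes by $-2\pi N+\mathrm O(\ln^2k)$ over $[0,t]$. The change of $\arg f(1+is)$ differs from this by $tpY_*=\mathrm o_{\mathbb P}(t)$, and $\ln^2k=\mathrm o(t)$. ∎

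The last lemma is the special case of Theorem 1.1 of Zaitsev (1987) for bounded summands, and is quoted without proof.

**Lemma 4.** *Let $U$ be a sum of independent centered random vectors in $\mathbb R^d$ with norms at most $\tau$. Let $U'$ be a centered Gaussian vector with the same covariance. For every Borel set $A$ and every $\beta>0$, with $A^\beta$ the $\beta$-neighbourhood of $A$,*
$$\mathbb P(U\in A)\le\mathbb P(U'\in A^\beta)+C_d\,e^{-c_d\beta/\tau}.$$
*The same holds with $U$ and $U'$ exchanged, and the constants depend only on $d$.*
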